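# Arrow–Debreu equilibrium with addictive consumption habit formation: state prices and the price of safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite horizon, continuous time exchange economy with free disposal. The agents form different decaying, addictive linear habits, and their relative risk aversion is bounded above and away from zero. Aggregate endowment is a positive constant plus a risky dividend that can come arbitrarily close to zero at any time. If individual endowments cover initial habits with a margin, an equilibrium with a positive linear price functional exists. Prices consist of a density and a charge for safe income, paid only when the aggregate standard of living reaches the endowment floor.

For constant habit coefficients and an unbounded dividend whose logarithm is a Lévy process plus an Itô process with bounded coefficients, we give a necessary and sufficient integral test for the charge to vanish. Without jumps it never vanishes, so no equilibrium has a state-price density, however weak the habits are. For constant coefficients and a common discount rate, we also bound the value of safe income from below, independently of risk aversion and volatility.

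## 1. Introduction

Habit formation is a leading explanation of the equity premium documented by Mehra and Prescott [19]; see Constantinides [9]. In the linear addictive model, an agent derives utility from the excess of consumption $c$ over a standard of living $Z$, where
$$dZ_t=(\delta_tc_t-\alpha_tZ_t)\,dt,\qquad Z_0=z,$$
and consumption may never fall below $Z$.

The problem of a single agent is well understood. It was solved in complete markets by Detemple and Zapatero [12], Schroder and Skiadas [24] and Englezos and Karatzas [14], and in incomplete semimartingale markets by Yu [27]. These solutions take prices as given. A risk premium, however, is determined in equilibrium, so one needs to know whether prices exist at which such agents clear the market.

Existence of equilibrium is classical for time-separable utility (Karatzas, Lehoczky and Shreve [17]) and is known for local substitution (Bank and Riedel [3]). For habits, Detemple and Zapatero [11] treat a representative agent, under conditions that make it optimal to consume the endowment. Chapman [8] shows that the resulting formula can otherwise give negative prices. The change of variables in [24] applies to a whole economy when the agents share their habit coefficients. Muraviev [20] treats common habits in discrete time, and Sekine [25] studies mean field equilibria with exponential utility. We know of no continuous time existence theorem for different addictive habits, or for an endowment that can fall below the habit it generates.

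The standard endowment models do fall in this way. If the endowment is a geometric Brownian motion, no positive standard of living can be sustained at all. We therefore add a floor, and take the endowment to be $m+D_t$, where $m>0$ is constant and the dividend $D$ can come close to zero at any time. Feasibility then forces the aggregate standard of living to stay below $m$. This is the analogue, for a whole economy, of the superhedging bound that defines the effective domain in [27]. The difficulty is that the constraint is caused by events of arbitrarily small probability. A state-price density can enforce it only if marginal utility is large enough on those events.

We assume throughout that habits decay, that relative risk aversion is bounded above and away from zero, and that each agent's endowment covers the initial habit with a margin. Our results are as follows.

1. An equilibrium with a positive linear price functional exists. In every such equilibrium an agent's consumption costs
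$$\mathbb E\Big[\int_0^TY_tc_t\,dt+\int_0^TZ_t\,dL_t\Big],$$
where $L$ increases only when the aggregate standard of living equals $m$ (Theorem 4.1).

2. Suppose that habit coefficients are constant, some agent is addicted, $D$ is unbounded, and $\log D$ is a Lévy process plus an Itô process with bounded coefficients. An integral test then decides whether $L=0$ (Theorem 4.2). For power utilities with largest relative risk aversion $R$ and Lévy measure $\nu$, an equilibrium with a state-price density exists if and only if
$$\int_1^\infty e^{(R-2)a}\,\nu\big((-\infty,-a)\big)\,da=\infty .$$
The test does not involve the strength of the habits or the wealth of the addicted agents. It always fails without jumps. Thus fat-tailed disasters, which can make expected utility infinite in other models (Geweke [15]), are necessary here for a state-price density to exist.

3. For constant coefficients and a common nonnegative discount rate, the value of the safe income $m$ is at least an explicit fraction of the addicted agents' net wealth (Theorem 4.3). The fraction does not depend on risk aversion or volatility. If the floor is low enough, the discount on equity therefore persists as volatility tends to zero.

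4. When agents own fixed shares of the endowment, equilibria of economies with increasingly rare disasters accumulate at equilibria of the economy without disasters (Theorem 4.4). In this way prices with $L\ne0$ arise as limits of ordinary state prices.

Several ideas come from earlier work. We obtain existence by Negishi's method [21], with finitely additive prices as in Bewley [6]. Back [2] shows that such prices may be unavoidable when consumption sets are not the positive cone, and [16, 1] interpret them as bubbles. Rockafellar and Wets [23] relate singular multipliers to constraints induced by future feasibility. Finitely additive dual variables enter utility maximization in [10, 18], and we borrow from [18] the idea of attaching a supermartingale to them. The reduction to surplus consumption is taken from [24, 27]. Economically, $L$ resembles the disaster premium of Rietz [22] and the safety premium that Caballero and Farhi [7] derive from infinitely risk averse agents.

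Two steps are new. The first is the representation of the singular part of prices by an increasing process. It rests on the observation that habits can rise only while their shadow price is bounded. The second is a barrier argument near the terminal date, which makes the integral test necessary as well as sufficient, including in the critical case. We consider Arrow–Debreu markets on a finite horizon only. We do not prove uniqueness or treat equilibria with missing markets.

Section 2 describes the economy. Section 3 derives the aggregate constraint and the first order conditions. The main results are stated in Section 4 and proved in Section 5.

## 2. Market model

### 2.1. The endowment

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $\overline{\mathbb P}=dt\times d\mathbb P$ on the optional $\sigma$-algebra, and write
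$$\langle f,g\rangle=\mathbb E\int_0^Tf_tg_t\,dt .$$
Relations between optional processes hold $\overline{\mathbb P}$-a.e.

**Assumption 2.1.** The aggregate endowment is $\mathcal E=m+D$. Here $m>0$ is constant, and $D\ge0$ is adapted and RCLL with $\langle D,1\rangle<\infty$. For all $t<t'<T$ and $\varepsilon>0$,
$$\mathbb P(D_{t'}<\varepsilon\mid\mathcal F_t)>0\quad\text{a.s.}\tag{2.1}$$

### 2.2. Consumption habit formation

There are $n$ agents. The standard of living $Z^i(c)$ of agent $i$ solves
$$dZ_t=(\delta^i_tc_t-\alpha^i_tZ_t)\,dt,\qquad Z_0=z_i\ge0 .$$

**Assumption 2.2.** The processes $\alpha^i$ and $\delta^i$ are bounded and optional, and $\gamma^i:=\alpha^i-\delta^i$ takes values in $[\underline\gamma,\bar\gamma]\subset(0,\infty)$. Each agent is either *addicted*, with $0<\underline\delta\le\delta^i\le\bar\delta$, or *time-separable*, with $\delta^i=0$ and $z_i=0$. The individual endowments $\mathcal E^i$ are optional, sum to $\mathcal E$, and satisfy
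$$\mathcal E^i\ge z_i+\varepsilon_0\mathcal E\quad\text{for some }\varepsilon_0>0 .\tag{2.2}$$

We say that endowments are *proportional* if $\mathcal E^i=\theta_i\mathcal E$ for constants $\theta_i>z_i/m$. In that case (2.2) holds.

### 2.3. The utility functions

**Assumption 2.3.** Each $U_i:(0,\infty)\to\mathbb R$ is twice continuously differentiable, with $U_i'>0$ and
$$0<\underline R\le-\frac{xU_i''(x)}{U_i'(x)}\le\bar R<\infty .$$

We may take $\bar R\ge1$, and we put $U_i(0)=U_i(0+)$. The assumption gives
$$k^{-\bar R}\le U_i'(kx)/U_i'(x)\le k^{-\underline R},\qquad k\ge1,\tag{2.3}$$
so the Inada conditions hold. Agent $i$ has a discount rate $\rho_i\in\mathbb R$ and evaluates the surplus $s=c-Z^i(c)\ge0$ by
$$\mathcal U_i(s)=\mathbb E\int_0^Te^{-\rho_it}U_i(s_t)\,dt .$$
The value is $-\infty$ if the negative part is not integrable. Assumptions 2.1–2.3 are in force throughout.

### 2.4. Price systems and equilibrium

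Let $\mathcal L$ be the Banach space of optional processes $f$ with $\|f/\mathcal E\|_\infty<\infty$. A *price system* is a positive linear functional $\pi$ on $\mathcal L$. The consumption set of agent $i$ is
$$\mathcal C_i=\{c\in\mathcal L:c\ge Z^i(c)\}.$$
An allocation $(c^i)\in\prod_i\mathcal C_i$ is *feasible* if $\sum_ic^i\le\mathcal E$.

**Definition 2.1.** An *equilibrium* is a price system $\pi$ and a feasible allocation $(c^i)$ such that $\pi(\mathcal E-\sum_ic^i)=0$ and each $c^i$ maximizes $\mathcal U_i(c-Z^i(c))$ over
$$\{c\in\mathcal C_i:\pi(c)\le\pi(\mathcal E^i)\}.$$
It is a *state-price equilibrium* if $\pi=\langle Y,\cdot\rangle$ for some optional $Y\ge0$ with $\langle Y,\mathcal E\rangle<\infty$.

State-price equilibria are the ones used in dynamically complete markets, where $Y$ is the discounted density of the martingale measure.

## 3. A characterization of feasible and optimal plans

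### 3.1. Reduction to surplus consumption

Define
$$w^i_t=e^{-\int_0^t\gamma^i_r\,dr},\qquad (K_is)_t=\int_0^t\delta^i_r\frac{w^i_t}{w^i_r}s_r\,dr,\qquad A_is=s+K_is .$$
If $s=c-Z^i(c)$, then $\dot Z^i=\delta^is-\gamma^iZ^i$, and so
$$Z^i(c)=z_iw^i+K_is,\qquad c=z_iw^i+A_is .\tag{3.1}$$
Thus $c\mapsto s$ is a bijection from $\mathcal C_i$ onto $\mathcal S_i=\{s\in\mathcal L:s\ge0,\ K_is\in\mathcal L\}$. The latter set contains all bounded nonnegative optional processes.

The budget constraint becomes $\pi(A_is)\le\pi(\tilde{\mathcal E}^i)$, where
$$\tilde{\mathcal E}^i=\mathcal E^i-z_iw^i\ge\varepsilon_0\mathcal E,\qquad \tilde{\mathcal E}=\sum_i\tilde{\mathcal E}^i .$$
Fix a constant $s_0>0$ such that $A_is_0\le\varepsilon_0m/2$ for all $i$. Since $U_i$ lies below an affine function, $\mathcal U_i<\infty$ on $\mathcal S_i$.

### 3.2. The aggregate constraint

For a feasible allocation write $Z^i=Z^i(c^i)$, $s^i=c^i-Z^i$ and
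$$u=m-\sum_iZ^i,\qquad Q=D+u .$$
Then
$$\dot u=\sum_i(\gamma^iZ^i-\delta^is^i),\qquad \sum_is^i\le Q .\tag{3.2}$$
Conditions (2.1) and (2.2) give $\sum_iz_i\le(1-n\varepsilon_0)m$, so $u_0>0$.

**Lemma 3.1.** *For every feasible allocation, almost surely $u_t\ge0$ for all $t\in[0,T]$.*

*Proof.* By right continuity, $\sum_iZ^i_{t'}\le m+D_{t'}$ for all $t'<T$. Since $\dot Z^i\ge-\bar\gamma Z^i$,
$$\sum_iZ^i_t\le e^{\bar\gamma(t'-t)}(m+D_{t'}),\qquad t<t'<T .$$
The left side is $\mathcal F_t$-measurable, so (2.1) allows us to replace $D_{t'}$ by zero. Let $t'\downarrow t$ and use the continuity of $u$. ∎

### 3.3. First order conditions

**Lemma 3.2.** *Let $\pi$ be a price system and $\mu_i>0$. Suppose that $s^i$ maximizes*
$$\mu_i\,\mathcal U_i(s)-\pi(A_is),\qquad s\in\mathcal S_i .\tag{3.3}$$
*Then $s^i>0$, and $\Gamma^i_t:=\mu_ie^{-\rho_it}U_i'(s^i_t)$ satisfies*
$$\langle\Gamma^i,\varphi\rangle\le\pi(A_i\varphi)\quad\text{for }\varphi\in\mathcal S_i,\quad\text{with equality if }\varphi\le s^i .\tag{3.4}$$
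*In particular, $\Gamma^i$ and $\Gamma^is^i$ are integrable.*

*Proof.* Comparison with $s_0$ shows that $\mathcal U_i(s^i)$ is finite. Compare $s^i$ with $s^i+\varepsilon\varphi$. Monotone convergence of the difference quotients gives the inequality. Taking $\varphi=1$ shows that $s^i>0$.

If $\varphi\le s^i$, compare also with $s^i-\varepsilon\varphi$ for $\varepsilon\le1/2$. By (2.3), the difference quotients are dominated by the integrable process $2^{\bar R}\Gamma^is^i$. This gives equality. ∎

**Lemma 3.3.** *In an equilibrium, $\pi(A_is^i)=\pi(\tilde{\mathcal E}^i)$, and each $s^i$ maximizes (3.3) for some $\mu_i>0$.*

*Proof.* The plan $s_0$ is affordable, so $\mathcal U_i(s^i)$ is finite and $s^i+1$ is strictly better than $s^i$. Hence $\pi\ne0$, and $s_0$ satisfies the budget constraint strictly. The Kuhn–Tucker theorem gives a multiplier for this constraint. The multiplier is not zero, again because $s^i+1$ is better. The constraint therefore binds, and we take $\mu_i$ to be the reciprocal of the multiplier. ∎

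## 4. The integral test and main results

**Theorem 4.1.** *An equilibrium exists. For every equilibrium there are an optional $Y\ge0$ with $\langle Y,\mathcal E\rangle<\infty$ and a predictable, nondecreasing RCLL process $L$ with $L_0=0$ and $\mathbb E[L_T]<\infty$, such that the following hold.*

(i) *We have $Y=0$ on $\{\sum_ic^i<\mathcal E\}$, and $dL$ is carried by $\{\sum_iZ^i=m\}$.*

(ii) *If $f$ is adapted and Lipschitz in time with a deterministic constant, and $g$ is optional with $|g|\le kD$ for some $k$, then*
$$\pi(f+g)=\langle Y,f+g\rangle+\mathbb E\int_0^Tf_t\,dL_t .\tag{4.1}$$
*The equilibrium is a state-price equilibrium if and only if $L=0$.*

(iii) *The first order conditions are*
$$\Gamma^i_t=Y_t+\delta^i_t\,\mathbb E\Big[\int_{(t,T]}\frac{w^i_r}{w^i_t}\,(Y_r\,dr+dL_r)\,\Big|\,\mathcal F_t\Big].\tag{4.2}$$

(iv) *The plan $c^i$ is optimal among all optional, pathwise integrable $c\ge Z^i(c)$ that satisfy*
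$$\langle Y,c\rangle+\mathbb E\int_0^TZ^i(c)_t\,dL_t\le\pi(\mathcal E^i),$$
*and it satisfies this constraint with equality.*

**Remark 1.** If $L=0$, the right side of (4.2) is the auxiliary dual process of [27]. If no agent is addicted, then $L=0$ by (i). If some agent is time-separable, then $Y>0$ by (4.2), and no goods are discarded.

**Remark 2.** Condition (2.1) is not used in the proof of existence or in (5.4) below. Suppose that we drop it, and assume instead that $\sum_iZ^i\le(1-\varepsilon)\mathcal E$ for all feasible allocations and some $\varepsilon>0$. Then (5.4) shows that every equilibrium is a state-price equilibrium. This extends the situation of [11] to different habits.

To decide whether $L$ vanishes, we specify the dividend further.

**Assumption 4.1.** The habit coefficients are constants $\alpha_i,\delta_i$, and at least one agent is addicted. The variable $D_t$ is unbounded for each $t\in(0,T)$, and
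$$D_t=D_0\exp(X_t+\xi_t),\qquad D_0>0 .$$
Here $X$ is an $(\mathcal F_t)$-Lévy process, possibly zero, with Lévy measure $\nu$. The process $\xi$ is a continuous semimartingale with $\xi_0=0$. Its finite variation part and its quadratic variation are Lipschitz with a deterministic constant.

The conditions on $D$ in Assumptions 2.1 and 4.1 hold in the following two cases, among others.

- We have $\xi=0$, the process $X$ has a nonzero Gaussian part, and $\mathbb E[e^{X_T}]<\infty$.
- We have $X=0$, and $\xi$ is an Itô process with bounded coefficients and volatility bounded away from zero. This follows by writing the martingale part as a time-changed Brownian motion.

Put
$$\psi=\sum_{i=1}^nU_i',\qquad j(t)=\mathbb E\big[\psi(e^{X_t}+t)\big],\qquad \mathcal J=\int_0^Tj(t)\,dt .$$

**Theorem 4.2.** *Under Assumption 4.1, a state-price equilibrium exists if and only if $\mathcal J=\infty$. More precisely:*

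(i) *If $\mathcal J=\infty$, then in every equilibrium $\sum_iZ^i<m$ on $[0,T]$ a.s., and $L=0$.*

(ii) *If $\mathcal J<\infty$, then $\mathbb E[L_T]>0$ in every equilibrium. This is always the case if $X=0$.*

(iii) *If $U_i'(x)=x^{-R_i}$ and $R=\max_iR_i$, then $\mathcal J=\infty$ if and only if*
$$\int_1^\infty e^{(R-2)a}\,\nu\big((-\infty,-a)\big)\,da=\infty .\tag{4.3}$$

**Remark 3.** Condition (4.3) never holds if $R<2$. For power law disasters, of the kind estimated by Barro and Jin [4], we have $\nu((-\infty,-a))=\lambda e^{-\beta a}$ for large $a$. A state-price equilibrium then exists exactly when $R\ge\beta+2$, whatever the value of $\lambda>0$.

The next theorem shows that the effect on prices can be large. It does not require Assumption 4.1.

**Theorem 4.3.** *Suppose that the habit coefficients are constant and $\rho_i=\rho\ge0$ for all $i$. Set*
$$\kappa_i=\frac{\delta_i}{\alpha_i}\cdot\frac{\gamma_i}{\gamma_i+\rho}\cdot\frac{\underline\gamma T}{1+\underline\gamma T}.$$

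(i) *In every equilibrium, $m\,\pi(1)\ge\sum_i\kappa_i\,\pi(\tilde{\mathcal E}^i)$.*

(ii) *Suppose also that endowments are proportional, $\kappa:=\sum_i\theta_i\kappa_i>0$, and $D_t=D_0\exp(\sigma W_t-\sigma^2t/2)$ for a Brownian motion $W$. For every $\sigma>0$ and every equilibrium,*
$$\frac{\pi(D/D_0)}{\pi(1)}\le\frac m{\kappa D_0}.$$
*For any choice of equilibria,*
$$\liminf_{\sigma\downarrow0}\frac{\mathbb E[L_T]}{\pi(1)}\ge1-\frac m{\kappa D_0}.$$

The streams $D/D_0$ and $1$ have the same mean and coincide in the limit $\sigma\downarrow0$. If $m<\kappa D_0$, their price ratio nevertheless stays away from one, at any level of risk aversion.

**Theorem 4.4.** *Suppose that endowments are proportional. Let $D^k$ be adapted and RCLL with $0\le D^k\le D$. Assume that $D^k=D$ before a stopping time $\tau_k$, where $\mathbb P(\tau_k\le T)\to0$. Let $(\pi^k,c^k)$ be an equilibrium of the economy with dividend $D^k$ and the same agents and shares.*

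*Then there is an equilibrium $(\pi,c)$ of the original economy such that, along a subsequence,*
$$c^k\to c\ \text{ in }\mathbb L^1(\overline{\mathbb P}),\qquad \frac{\pi^k(D^k)}{\pi^k(1)}\to\frac{\pi(D)}{\pi(1)} .$$

**Remark 4.** In the setting of Assumption 4.1, take proportional endowments, power utilities with $R>2$ and a geometric Brownian dividend $D$. Let $D^k=De^{-S^k}$, where $S^k$ is an independent compound Poisson process with intensity $1/k$ and exponential jumps of rate $\beta\le R-2$. By Theorem 4.2, every $\pi^k$ has a density, while the limiting equilibrium has $L\ne0$. The probability of disaster vanishes in the limit, but a charge for safety remains.

## 5. Proofs of main results

The letters $c$ and $C$, when they do not denote consumption, are positive constants that may change from line to line.

### 5.1. The proof of Theorem 4.1

Let $\Delta=\{\mu\in(0,1]^n:\sum_i\mu_i=1\}$. For $\mu\in\Delta$ and $h\in\mathcal L$ define
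$$v_\mu(h)=\sup\Big\{\sum_i\mu_i\,\mathcal U_i(s^i):\ s^i\ge0,\ \sum_iA_is^i\le h\Big\}.$$
Let $\Pi(\mu)\subset\mathcal L^*$ be the superdifferential of $v_\mu$ at $\tilde{\mathcal E}$.

**Lemma 5.1.**

(i) *The problem $v_\mu(\tilde{\mathcal E})$ has a unique solution $s(\mu)$, and every maximizing sequence converges to it in $\mathbb L^1(\overline{\mathbb P})$.*

(ii) *The set $\Pi(\mu)$ is nonempty and consists of price systems. For $\pi\in\Pi(\mu)$, each $s^i(\mu)$ maximizes (3.3), and $\pi(\tilde{\mathcal E}-\sum_iA_is^i(\mu))=0$.*

(iii) *There are constants independent of $\mu$ and of $\pi\in\Pi(\mu)$ such that*
$$\pi(1)\ge c,\qquad\pi(\mathcal E)\le C,\tag{5.1}$$
$$\langle\Gamma^i,s^i\mathbf 1_N\rangle\le C\varepsilon+C\mu_iU_i'(\varepsilon)\langle\mathcal E,\mathbf 1_N\rangle\tag{5.2}$$
*for every optional set $N$ and every $\varepsilon>0$.*

(iv) *The expenditure $b_i(\mu):=\langle\Gamma^i,s^i(\mu)\rangle=\pi(A_is^i(\mu))$ is continuous on $\Delta$.*

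*Proof.* (i) The constraint set is convex, closed in $\mathbb L^1$ and dominated by $\mathcal E$. It is therefore weakly compact. The objective is concave, finite at $s_0$, and upper semicontinuous by Fatou's lemma, so it has a maximizer $s$.

On $(0,M]$ we have $-U_i''\ge\underline R\,U_i'(M)/M$. If $s^k$ is a maximizing sequence, evaluating the objective at $(s^k+s)/2$ therefore gives
$$\overline{\mathbb P}(|s^k-s|>\varepsilon,\ \mathcal E\le M)\to0$$
for all $\varepsilon$ and $M$. Uniqueness and convergence in $\mathbb L^1$ follow.

(ii) The function $v_\mu$ is concave, nondecreasing and never $+\infty$. Using $s_0$, it is bounded below on $\{h\ge\tilde{\mathcal E}/2\}$, which is a neighborhood of $\tilde{\mathcal E}$. It is thus continuous and superdifferentiable at $\tilde{\mathcal E}$ [13, Chapter I], and its supergradients are positive.

For $\pi\in\Pi(\mu)$ and any $s^i\in\mathcal S_i$,
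$$\sum_i\mu_i\,\mathcal U_i(s^i)\le v_\mu(\tilde{\mathcal E})+\pi\Big(\sum_iA_is^i-\tilde{\mathcal E}\Big).\tag{5.3}$$
At $s=s(\mu)$ the last term must vanish. The remaining assertion follows from (5.3).

(iii) We have $\pi(\tilde{\mathcal E})/2\le v_\mu(\tilde{\mathcal E})-v_\mu(\tilde{\mathcal E}/2)\le C$, which bounds $\pi(\mathcal E)$. For an agent with $\mu_i\ge1/n$, (3.4) gives
$$C\pi(1)\ge\langle\Gamma^i,1\rangle\ge\frac1n\,\mathbb E\int_0^Te^{-\rho_it}U_i'(\mathcal E_t)\,dt .$$
This proves (5.1). For (5.2), split $N$ according to whether $s^i\le\varepsilon$, and use $\langle\Gamma^i,1\rangle\le C$.

(iv) The map $\mu\mapsto v_\mu(\tilde{\mathcal E})$ is finite and convex on $\Delta$, hence continuous. Let $\mu^k\to\mu\in\Delta$. The numbers $\mathcal U_i(s^i(\mu^k))$ are bounded above, and also below because their weighted sum is. Thus $s(\mu^k)$ is a maximizing sequence for $\mu$ and converges to $s(\mu)$. The corresponding products $\Gamma^is^i$ converge in measure, and they are uniformly integrable by (5.2). ∎

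*Proof of existence.* By (5.1), $\pi(\tilde{\mathcal E}^i)$ is bounded away from zero. By (5.2), we can therefore choose $\eta\in(0,1/n)$ such that $b_i(\mu)<\pi(\tilde{\mathcal E}^i)$ whenever $\mu_i\le\eta$ and $\pi\in\Pi(\mu)$.

On $\Delta_\eta=\{\mu\in\Delta:\min_i\mu_i\ge\eta\}$ define
$$\Phi(\mu)=\big\{\big(\pi(\tilde{\mathcal E}^i)-b_i(\mu)\big)_{i\le n}:\ \pi\in\Pi(\mu)\big\}.$$
These sets are nonempty, convex and uniformly bounded, and the coordinates of each element sum to zero. The graph of $\Phi$ is closed. Indeed, the price systems lie in a weak$^*$ compact ball, and (5.3), which characterizes $\Pi(\mu)$ among price systems, passes to the limit.

Apply Kakutani's theorem to
$$(\mu,\phi)\mapsto\operatorname*{arg\,max}_{\mu'\in\Delta_\eta}\ \mu'\cdot\phi\ \times\ \Phi(\mu).$$
We obtain $\phi\in\Phi(\mu)$ such that $\mu$ maximizes $\mu'\cdot\phi$. If some $\phi_i$ were negative, another coordinate would be positive, and so $\mu_i=\eta$. By the choice of $\eta$, this would give $\phi_i>0$. Hence $\phi=0$.

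Every budget is therefore balanced. By Lemma 5.1(ii), the corresponding $\pi$ and the plans $c^i=z_iw^i+A_is^i(\mu)$ form an equilibrium. ∎

We now fix an arbitrary equilibrium, with $\Gamma^i$ given by Lemmas 3.2 and 3.3. The Yosida–Hewitt theorem [26] gives a unique decomposition
$$\pi=\langle Y,\cdot\rangle+\pi^{\rm s}$$
into positive functionals, where $\pi^{\rm s}$ is singular. This means that $\pi^{\rm s}(f)=\pi^{\rm s}(f\mathbf 1_{N_k})$ for all $f$, for some optional sets with $\overline{\mathbb P}(N_k)\to0$. By (3.4),
$$\pi^{\rm s}(s^i)=\pi^{\rm s}(s^i\mathbf 1_{N_k})\le\langle\Gamma^i,s^i\mathbf 1_{N_k}\rangle\to0 .$$
Both parts of $\pi$ vanish on $\mathcal E-\sum_ic^i$. Thus $Y=0$ on $\{\sum_ic^i<\mathcal E\}$, and
$$\pi^{\rm s}\Big(\mathcal E-\sum_iZ^i\Big)=0 .\tag{5.4}$$
Since $u\ge0$, it follows that
$$\pi^{\rm s}(D)=\pi^{\rm s}(u)=0 .\tag{5.5}$$

**Lemma 5.2.** *There is a nonnegative RCLL supermartingale $B$ with $B_0=\pi^{\rm s}(1)$ and $B_T=0$ that has the following properties.*

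(i) *Let $\tau\le\tau'\le T$ be stopping times and $\varepsilon>0$. If $u\ge\varepsilon$ on $[\tau,\tau']$ whenever $\tau<T$, then $\mathbb E[B_\tau]=\mathbb E[B_{\tau'}]$.*

(ii) *For every bounded optional $\chi$, we have $\pi^{\rm s}(\int_0^\cdot\chi_r\,dr)=\langle B,\chi\rangle$.*

*Proof.* Let $J=(\tau,\tau']$ be a stochastic interval. For $t\in J$,
$$\sum_iK_i(s^i\mathbf 1_J)_t=\sum_i\Big(Z^i_t-Z^i_\tau\frac{w^i_t}{w^i_\tau}\Big)\ge g_t-u_t,$$
where
$$g_t=m-(m-u_\tau)e^{-\underline\gamma(t-\tau)}\ge\max\big\{u_\tau,\ m(1-e^{-\underline\gamma(t-\tau)})\big\}.$$
Let $\Theta=\sum_i\Gamma^is^i$, which is integrable. By (3.4) and (5.5),
$$\pi^{\rm s}(g\mathbf 1_J)\le\langle\Theta,\mathbf 1_J\rangle .\tag{5.6}$$

Fix $t$ and $\eta>0$. By (5.6), the additive set function
$$A\mapsto\pi^{\rm s}(\mathbf 1_A\mathbf 1_{(t+\eta,T]}),\qquad A\in\mathcal F_t,$$
is dominated by $C_\eta\,\mathbb E[\mathbf 1_A\int_0^T\Theta_r\,dr]$. It therefore has an $\mathcal F_t$-measurable density. These densities increase as $\eta\downarrow0$, and we call their limit $B_t$.

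By construction, $B$ is a nonnegative supermartingale with $B_T=0$ and a right continuous mean. We take its RCLL version. For every stopping time $\tau\le T$,
$$\mathbb E[B_\tau]=\lim_{\eta\downarrow0}\pi^{\rm s}(\mathbf 1_{(\tau+\eta,T]}).\tag{5.7}$$
This is clear if $\tau$ takes finitely many values. In general, both sides pass to the limit along dyadic approximations of $\tau$ from above.

Suppose that $u_\tau\ge\varepsilon$ on $\{\tau<T\}$. By (5.6), $\pi^{\rm s}(\mathbf 1_{(\tau,(\tau+\eta)\wedge T]})\to0$, so $\mathbb E[B_\tau]=\pi^{\rm s}(\mathbf 1_{(\tau,T]})$. In particular, $B_0=\pi^{\rm s}(1)$. In the situation of (i), this identity applies to both stopping times, and
$$0\le\mathbb E[B_\tau-B_{\tau'}]=\pi^{\rm s}(\mathbf 1_{(\tau,\tau']})\le\pi^{\rm s}(u)/\varepsilon=0 .$$

For (ii), take a dyadic partition $(t_l)$ of mesh $h$ and put $a_l=\int_{t_{l-1}}^{t_l}\chi_r\,dr$. For $\eta<h$, the process $\sum_la_l\mathbf 1_{(t_l+\eta,T]}$ differs from $\int_0^\cdot\chi_r\,dr$ by at most $2h\|\chi\|_\infty$. Hence
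$$\pi^{\rm s}\Big(\int_0^\cdot\chi_r\,dr\Big)=\lim_{h\downarrow0}\sum_l\mathbb E[a_lB_{t_l}]=\langle B,\chi\rangle,$$
because $B$ is bounded and right continuous in $\mathbb L^1(\mathbb P)$. ∎

**Lemma 5.3.** *The process $B$ is bounded.*

*Proof.* Let agent $i$ be addicted and $0\le\chi\le s^i\wedge1$. By (3.4) and Lemma 5.2(ii),
$$\langle\Gamma^i,\chi\rangle\ge\pi^{\rm s}(K_i\chi)\ge\underline\delta\,e^{-\bar\gamma T}\langle B,\chi\rangle .$$
Since $s^i>0$, it follows that $\Gamma^i\ge cB$. We can therefore find a constant $p$ such that $\sum_i\delta^is^i\le\underline\gamma m/4$ on $\{B>p\}$. By (3.2),
$$\dot u\ge\underline\gamma m/4\quad\text{on }\{B>p,\ u\le m/2\}.\tag{5.8}$$

Fix $t<t_1<T$. Let $\tau'=\inf\{r\ge t:B_r\le p\}$ and $A=\{\tau'>t_1\}$. On $A$, (5.8) gives
$$u\ge\min\{m/2,\ \underline\gamma m(t_1-t)/4\}\quad\text{on }[t_1,\tau'].$$
Apply Lemma 5.2(i) to $t_1$ and $\tau'$, both replaced by $T$ off $A$. This yields
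$$\mathbb E[B_{t_1}\mathbf 1_A]=\mathbb E[B_{\tau'}\mathbf 1_A]\le p\,\mathbb P(A).$$
But $B_{t_1}>p$ on $A$, so $\mathbb P(A)=0$. Letting $t_1\downarrow t$ gives $\tau'=t$, and thus $B_t\le p$. ∎

*Proof of Theorem 4.1(i)–(iv).* By Lemma 5.3, the Doob–Meyer decomposition gives
$$B_t=\mathbb E[L_T-L_t\mid\mathcal F_t]$$
with $L$ as in the statement. For rational $q$ and $\varepsilon>0$, Lemma 5.2(i) shows that on $\{u_q\ge\varepsilon\}$ the process $L$ is constant from time $q$ until $u$ reaches $\varepsilon$, or until $T$. These intervals cover $\{t>0:u_t>0\}$. This completes the proof of (i).

If $f=f_0+\int_0^\cdot\chi_r\,dr$ with $\chi$ bounded, then
$$\pi^{\rm s}(f)=f_0B_0+\langle B,\chi\rangle=\mathbb E\int_0^Tf_t\,dL_t .$$
Together with (5.5), this proves (4.1). It also gives $\pi^{\rm s}(\mathcal E)=m\,\mathbb E[L_T]$, so $\pi^{\rm s}=0$ exactly when $L=0$. This proves (ii).

For $0\le\chi\le s^i\wedge1$, we have $\pi^{\rm s}(\chi)=0$, and $K_i\chi$ is Lipschitz. Hence (3.4) reads
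$$\langle\Gamma^i,\chi\rangle=\langle Y,A_i\chi\rangle+\mathbb E\int_0^T(K_i\chi)_t\,dL_t .\tag{5.9}$$
Tonelli's theorem gives (4.2), which in turn gives (5.9) for every optional $\chi\ge0$.

By (3.1), the cost in (iv) of a plan with surplus $s$ is therefore $\pi(z_iw^i)+\langle\Gamma^i,s\rangle$. At $s=s^i$ this equals $\pi(\mathcal E^i)$. For any affordable $s$, concavity gives
$$\mu_i\big(\mathcal U_i(s)-\mathcal U_i(s^i)\big)\le\langle\Gamma^i,s-s^i\rangle\le0 .\qquad∎$$

We record one consequence. Where $Y>0$ we have $\sum_is^i=Q$, so $s^i\ge Q/n$ for some $i$. Since $Y\le\Gamma^i$, (2.3) gives
$$Y\le C\,\psi(Q)\,\max_i\mu_i .\tag{5.10}$$

### 5.2. The proof of Theorem 4.2

We write $\mathbb P_\tau$ and $\mathbb E_\tau$ for conditioning on $\mathcal F_\tau$. The following estimates hold uniformly over stopping times $\tau$, with all processes stopped at $T$:
$$\mathbb P_\tau\Big(\sup_{r\le h}|\xi_{\tau+r}-\xi_\tau|>\tfrac12\Big)\le Ce^{-c/h},\tag{5.11}$$
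$$\mathbb P_\tau\Big(\inf_{r\le h}D_{\tau+r}<(1-\varepsilon)D_\tau\Big)\le Ch/\varepsilon^2,\qquad0<\varepsilon<1,\tag{5.12}$$
$$\mathbb P_\tau\Big(\inf_{r\ge\tau}D_r<D_\tau/\sqrt k\Big)\le\zeta(k),\qquad\text{where }\zeta(k)\to0\text{ as }k\to\infty .\tag{5.13}$$

The first is the exponential inequality for continuous martingales. For the second, a jump of $X$ larger than one in absolute value occurs with probability $O(h)$, and Doob's $\mathbb L^2$ inequality applies to the rest. The third follows from the strong Markov property of $X$ and Doob's inequality for $\xi$.

By (2.3), the function $\psi(y)e^{-c/y}$ is bounded for each $c>0$.

*Proof of Theorem 4.2(i).* Since $s^i\le Q$ and $\Gamma^i$ is integrable,
$$\mathbb E\int_0^T\psi(Q_t)\,dt<\infty .\tag{5.14}$$
Let $\tau$ be a stopping time, $r>0$ and $k\ge1$. Consider the event
$$\{\tau+r\le T,\ D_\tau\le k,\ u_\tau\le kr\}.$$
Recall that $\dot u\le\bar\gamma m$. Outside the exceptional set in (5.11), we therefore have $Q_{\tau+r}\le C_k(e^{X_{\tau+r}-X_\tau}+r)$. By (2.3), on the event above,
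$$\mathbb E_\tau[\psi(Q_{\tau+r})]\ge c_k\big(j(r)-C\psi(r)e^{-c/r}\big)\ge c_k\,(j(r)-C).\tag{5.15}$$
Since $j(r)\le\psi(r)$, the divergence of $\mathcal J$ occurs at $r=0$.

First take $\tau=\inf\{t:u_t=0\}\wedge T$. On $\{\tau<T\}$, (5.15) gives $\mathbb E_\tau\int_\tau^T\psi(Q_t)\,dt=\infty$. By (5.14), this event is null.

It remains to exclude $u_T=0$. On that event, (3.2) and the pathwise boundedness of $D$ give a finite random $k$ such that $D_t\le k$ and $u_t\le k(T-t)$ for all $t$. Put $h_l=2^{-l}T$ and $t_l=T-h_l$. Apply (5.15) at $t_l$, with $r\in[h_l/4,h_l/2]$ and $4k$ in place of $k$. We obtain
$$\sum_{l\ge0}\mathbb E_{t_l}\int_{t_l}^{t_{l+1}}\psi(Q_t)\,dt=\infty\quad\text{on }\{u_T=0\}.$$
The sum has finite expectation by (5.14). Hence $u>0$ on $[0,T]$ a.s., and $L=0$ by Theorem 4.1(i). ∎

For part (ii), suppose that some equilibrium has $L=0$. Constants may now depend on this equilibrium. Let $P$ be the RCLL version of
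$$P_t=\mathbb E_t\int_t^TY_r\,dr .$$
It is a nonnegative supermartingale, and $P_t\to0$ a.s. as $t\uparrow T$. By (4.2),
$$e^{-\bar\gamma(T-t)}(Y_t+\delta_iP_t)\le\Gamma^i_t\le Y_t+\delta_iP_t .\tag{5.16}$$
Write $a=\sum_i\delta_is^i$ and $G=\sum_i\gamma_iZ^i\le\bar\gamma m$, so that $-\dot u=a-G$.

The next lemma rests on the fact that the current growth rate of habits nearly persists until $T$ with positive probability. That rate therefore cannot much exceed $u_t/(T-t)$.

**Lemma 5.4.** *Let $\phi(h)=h+h^{6/5}$. There is $h_0\in(0,T\wedge1)$ such that, almost surely, $(\phi(T-t)-u_t)^+$ is nonincreasing on $[T-h_0,T]$.*

*Proof.* Put $h=T-t$. It suffices to show that, for a.e. $t$ close enough to $T$, the event
$$A=\{u_t\le\phi(h),\ a_t-G_t>\phi'(h)\}$$
is null. Fix $t$ such that the preceding a.e. relations hold a.s. at time $t$, and suppose that $\mathbb P(A)>0$. All conditions below on the smallness of $h$ are deterministic.

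*Step 1: a favorable event.* On $A$ we have $u_t\le2h$ and $Q_t\ge a_t/\bar\delta\ge1/\bar\delta$. Since $u_T\ge0$, we also have $\int_t^Ta_r\,dr\le Ch$, and so
$$G_r\le G_t+Ch,\qquad r\in[t,T].\tag{5.17}$$
Set $\varepsilon=h^{1/4}$. The maximal inequality for supermartingales gives
$$\mathbb P_t\Big(\sup_{r\ge t}P_r\le(1+\varepsilon)P_t\Big)\ge\frac{\varepsilon}{1+\varepsilon}.$$
The probability in (5.12) is at most $C\varepsilon^2$. For small $h$, there is thus a subset of $A$ with positive probability on which
$$P_r\le(1+\varepsilon)P_t,\qquad Q_r\ge(1-\varepsilon)D_t\ge(1-2\varepsilon)Q_t,\qquad r\in[t,T].\tag{5.18}$$
We work on this subset from now on.

*Step 2: comparison of surpluses.* Let $I_i$ be the inverse of $\mu_ie^{-\rho_iT}U_i'$. By (2.3),
$$k^{-1/\underline R}\le I_i(ky)/I_i(y)\le k^{-1/\bar R},\qquad k\ge1 .$$
Put $\lambda=(1+4\varepsilon)^{\bar R}$ and define
$$\hat s^i_r=I_i(Y_r+\delta_iP_r),\qquad \check s^i=I_i\big(\lambda(Y_t+\delta_iP_t)\big).$$
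By (5.16) and the bounds on $I_i$,
$$\Big|\frac{\hat s^i_r}{s^i_r}-1\Big|\le Ch,\qquad (1-C\varepsilon)\hat s^i_t\le\check s^i\le\frac{\hat s^i_t}{1+4\varepsilon}.\tag{5.19}$$
We claim that, for a.e. $r\in[t,T]$,
$$\sum_i\delta_i(\hat s^i_r-\check s^i)\ge0 .\tag{5.20}$$
If $Y_r\le\lambda Y_t$, this holds term by term. Otherwise $Y_r>0$, so $\sum_is^i_r=Q_r$. For small $h$, (5.18) and (5.19) then give
$$\sum_i\hat s^i_r\ge(1-Ch)(1-2\varepsilon)\sum_i\hat s^i_t\ge\sum_i\check s^i .\tag{5.21}$$
In this case $P_t>0$. Indeed, $P_t=0$ would give $P_r=0$ and $\hat s^i_r<\check s^i$ for all $i$. Hence $P_r<\lambda P_t$. Since each $I_i$ is decreasing,
$$(Y_r-\lambda Y_t)\sum_i(\hat s^i_r-\check s^i)+(P_r-\lambda P_t)\sum_i\delta_i(\hat s^i_r-\check s^i)\le0 .$$
The first term is nonnegative by (5.21), and (5.20) follows.

*Step 3: contradiction.* By (5.19) and (5.20), $a_r\ge(1-C\varepsilon)a_t$. Using (5.17), the definition of $A$ and the boundedness of $G$, we get $-\dot u_r\ge\phi'(h)-C\varepsilon$. Therefore
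$$u_T\le\phi(h)-h\phi'(h)+Ch^{5/4}=-\tfrac15h^{6/5}+Ch^{5/4}.$$
This is negative for small $h$, which contradicts Lemma 3.1. ∎

Define
$$\tau=\inf\{t\ge T-h_0:u_t\ge\phi(T-t)\},\qquad k_0=\max\{2,\ m/h_0\}.$$
Then $\tau\le T$. The continuity of $u$ and Lemma 5.4 give
$$u_\tau\le k_0(T-\tau),\qquad u_r\ge T-r\quad\text{for }r\in[\tau,T].\tag{5.22}$$

**Lemma 5.5.** *Suppose that $\mathcal J<\infty$. For every $\eta>0$ there is $k$ such that $P_\tau\le\eta$ on $\{D_\tau\ge k\}$.*

*Proof.* Put $v=\underline\gamma m/4$ and $q=\min\{m/2,\ v/\bar\delta\}$. By (3.2), $\dot u\ge v$ on $\{Q\le q\}$. We work on $\{D_\tau\ge k\}$ with $k>q$.

Suppose that $r\ge\tau$ and $Q_r\le y\le q/4$. By (5.22), $r\ge T-y$. Let
$$r_0=\sup\{t\in[\tau,r]:Q_t>q\}.$$
On $(r_0,r]$ the process $u$ grows at rate at least $v$. Hence $r-r_0\le y/v$ and $u_{r_0}\le q/4$. With $\ell=2/v$, there is therefore a time $r'\in[\tau\vee(r-\ell y),\,r]$ at which $D_{r'}>q/2$. Since $D_r\le y$,
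$$\log D_r-\log D_{r'}<\log(2y/q).$$

The increments of $X$ after $\tau$ are independent of $\mathcal F_\tau$. By time reversal [5, Lemma II.2], $\inf_{t'\le t}(X_t-X_{t'})$ has the same law as $\inf_{t'\le t}X_{t'}$. Using (5.11), we conclude that on $\{\tau\le r\}$,
$$\mathbb P_\tau(Q_r\le y)\le\mathbf 1_{\{r\ge T-y\}}\Big[\mathbb P\Big(\inf_{t\le\ell y}X_t<\log(2y/q)+1\Big)+Ce^{-c/y}\Big].$$

For small $y$ we have $\mathbb P(\sup_{t\le\ell y}X_t\le1)\ge1/2$. By the strong Markov property at the first passage time, the probability in brackets is then at most $2\,\mathbb P(e^{X_{\ell y}}\le Cy)$. By (2.3), this is at most $Cj(\ell y)/\psi(y)$. Thus, for all small $y$,
$$\mathbb E_\tau\int_\tau^T\mathbf 1_{\{Q_r\le y\}}\,dr\le\frac{Cy\,(j(\ell y)+1)}{\psi(y)} .\tag{5.23}$$

For $y_0>0$,
$$\psi(Q)\le\psi(D\vee y_0)+\int_0^{y_0}|\psi'(y)|\,\mathbf 1_{\{Q\le y\}}\,dy,\qquad|\psi'(y)|\le\frac{\bar R\,\psi(y)}y .$$
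Combining this with (5.10), (5.13) and (5.23) gives, for small $y_0$,
$$P_\tau\le C\Big(\psi(\sqrt k)+\psi(y_0)\zeta(k)+\int_0^{y_0}(j(\ell y)+1)\,dy\Big).$$
Since $\mathcal J<\infty$, we can make the right side small by choosing first $y_0$ and then $k$. ∎

*Proof of Theorem 4.2(ii).* Let agent $i$ be addicted. By (5.10) and (5.16), $\Gamma^i\le C\psi(D)+\delta_iP$. Thus $s^i$ is large when $D$ is large and $P$ is small, and there is $\eta>0$ such that
$$-\dot u\ge k_0+1\quad\text{on }\{P\le\eta,\ D\ge1/\eta\}.\tag{5.24}$$
Choose $k\ge\max\{1,\eta^{-2}\}$ so large that $\zeta(k)\le1/4$ and $P_\tau\le\eta/4$ on $\{D_\tau\ge k\}$.

Since $D_{T-h_0}$ is unbounded, (5.13) shows that $D\ge k$ throughout $[T-h_0,T]$ with positive probability. On this event, (5.24) applies near $T$ because $P_t\to0$. It gives
$$u_t\ge(k_0+1)(T-t)\ge\phi(T-t)$$
near $T$, and hence $\tau<T$. The event $\{\tau<T,\ D_\tau\ge k\}$ therefore has positive probability.

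On this last event, apply the maximal inequality for $P$ and (5.13). With conditional probability at least $1/2$, we have $P\le\eta$ and $D\ge1/\eta$ throughout $[\tau,T]$. Then (5.22) and (5.24) give
$$u_T\le k_0(T-\tau)-(k_0+1)(T-\tau)<0,$$
which contradicts Lemma 3.1. So no equilibrium has $L=0$.

Finally, if $X=0$, then $j\le\psi(1)$ and $\mathcal J<\infty$. ∎

*Proof of Theorem 4.2(iii).* Here $y^{-R}\le\psi(y)\le n(1+y^{-R})$. Write $\bar\nu(a)=\nu((-\infty,-a))$.

Consider the event that $X$ has exactly one jump larger than one in absolute value before time $t$. It shows that $\mathbb P(X_t\le1-a)\ge ct\,\bar\nu(a)$ for $a\ge1$ and small $t$. Taking $a=\log(1/t)$ gives
$$j(t)\ge c\,t^{1-R}\,\bar\nu(\log(1/t)).$$
Hence (4.3) implies $\mathcal J=\infty$.

Conversely, suppose that the integral in (4.3) is finite. Let $S_t$ be the sum of the absolute values of the jumps below $-1$ up to time $t$. Then $X\ge X'-S$, where $X'$ is a Lévy process with bounded jumps, independent of $S$. Since $X'$ has all exponential moments,
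$$j(t)\le C\big(1+\mathbb E[(e^{-S_t}+t)^{-R}]\big).$$

Let $g(a)$ be $1$, $1+a$ or $e^{(R-2)a}$, according as $R<2$, $R=2$ or $R>2$. For $a,b\ge0$,
$$g(a+b)\le g(a)g(b),\qquad\int_0^1t\,(e^{-a}+t)^{-R}\,dt\le Cg(a).$$
By assumption, $M:=\int_{(-\infty,-1)}g(|x|)\,\nu(dx)$ is finite. Condition on the number $l$ of jumps of $S$, and use $t^l\le t$ for $l\ge1$ and $t\le1$. This gives
$$\int_0^{T\wedge1}\mathbb E[(e^{-S_t}+t)^{-R}]\,dt\le1+C\sum_{l\ge1}\frac{M^l}{l!}<\infty .$$
As $j$ is bounded away from $t=0$, it follows that $\mathcal J<\infty$. ∎

### 5.3. The proof of Theorem 4.3

Let $\mathbb E^\rho$ denote expectation under the probability measure proportional to $e^{-\rho t}\,dt\,d\mathbb P$. Put $\bar s_i=\mathbb E^\rho[s^i]$. Since $U_i'$ is decreasing,
$$\big(U_i'(s^i)-U_i'(\bar s_i)\big)(s^i-\bar s_i)\le0 .$$
Integrate this inequality, and use (3.4), Lemma 3.3 and $A_i1\le\alpha_i/\gamma_i$. We obtain
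$$\pi(\tilde{\mathcal E}^i)=\langle\Gamma^i,s^i\rangle\le\bar s_i\langle\Gamma^i,1\rangle\le\bar s_i\,\frac{\alpha_i}{\gamma_i}\,\pi(1).\tag{5.25}$$

Next integrate $\delta_is^i=\dot Z^i+\gamma_iZ^i$ against $e^{-\rho t}$. Since $\int_0^Te^{-\rho t}dt\ge Te^{-\rho T}$,
$$\delta_i\bar s_i\le(\gamma_i+\rho)\,\mathbb E^\rho[Z^i]+\frac{\mathbb E[Z^i_T]}T .$$
Divide by $\gamma_i+\rho$, sum over $i$ and apply Lemma 3.1:
$$\sum_i\frac{\delta_i\bar s_i}{\gamma_i+\rho}\le m\Big(1+\frac1{\underline\gamma T}\Big).$$
Together with (5.25), this proves (i).

With proportional endowments, $\tilde{\mathcal E}^i\ge\theta_iD$. This gives the first inequality in (ii).

For the second, scale prices so that $\sum_i\mu_i=1$. The argument for (5.1) gives $\pi(1)\ge c$ uniformly for $\sigma\le1$. By (4.1) and (5.10),
$$|\pi(D/D_0)-\langle Y,1\rangle|\le C\,\big\langle\psi(D),\,|D/D_0-1|\big\rangle .$$
The right side tends to zero as $\sigma\downarrow0$, because $\psi(y)\le C(1+y^{-\bar R})$. The conclusion follows from $\mathbb E[L_T]=\pi(1)-\langle Y,1\rangle$. ∎

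### 5.4. The proof of Theorem 4.4

Scale $\pi^k$ so that the weights $\mu^k$ of Lemma 3.3 lie in $\Delta$. Summing the maximality properties (3.3) over $i$ shows that the surplus allocation $s^k$ solves the planner's problem of the $k$th economy, with supergradient $\pi^k$.

Since $0\le D^k\le D$, estimates (5.1) and (5.2) hold uniformly in $k$. Budgets are balanced, so the weights stay away from zero, as in the proof of existence. Pass to a subsequence with $\mu^k\to\mu\in\Delta$.

For $a=(a_0,a',a_1,\dots,a_n)$ near $a^*=(m,1,\dots,1)$, define the concave function
$$V_k(a)=v_{\mu^k}\Big(a_0+a'D^k-\sum_ia_iz_iw^i\Big).$$
Define $V(a)$ in the same way, with $\mu$ and $D$. We claim that $V_k\to V$ near $a^*$.

Monotonicity and continuity in the weights give $\limsup_kV_k\le V$. Conversely, let $s$ be feasible for $V(a)$. Apply Lemma 3.1 with floor $a_0$, dividend $a'D$ and initial habits $a_iz_i$. It gives
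$$\sum_i(a_iz_iw^i+K_is^i)\le a_0 .$$
Hence $s\mathbf 1_{[0,\tau_k)}$ is feasible for $V_k(a)$, and so is $(1-\varepsilon)s\mathbf 1_{[0,\tau_k)}+\varepsilon s_0$. By dominated convergence and concavity,
$$\liminf_kV_k(a)\ge(1-\varepsilon)\sum_i\mu_i\,\mathcal U_i(s^i)+\varepsilon\sum_i\mu_i\,\mathcal U_i(s_0).$$
Letting $\varepsilon\downarrow0$ and optimizing over $s$ proves the claim.

In particular, $s^k$ is a maximizing sequence for $v_\mu(\tilde{\mathcal E})$. By Lemma 5.1(i), it converges to $s(\mu)$ in $\mathbb L^1$, and the consumption plans converge by (3.1). By (5.2), the expenditures $\pi^k(A_is^{k,i})$ converge to $b_i(\mu)$.

The vectors
$$\big(\pi^k(1),\ \pi^k(D^k),\ -\pi^k(z_1w^1),\dots,-\pi^k(z_nw^n)\big)$$
are bounded supergradients of $V_k$ at $a^*$. A subsequence converges to a supergradient of $V$ at $a^*$.

The function $V$ is the composition of $v_\mu$ with a linear map, and $v_\mu$ is continuous at $\tilde{\mathcal E}$. Every supergradient of such a composition comes from a supergradient of $v_\mu$ [13, Proposition I.5.7]. The limit therefore equals
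$$\big(\pi(1),\ \pi(D),\ -\pi(z_1w^1),\dots,-\pi(z_nw^n)\big)$$
for some $\pi\in\Pi(\mu)$.

Because endowments are proportional, the budget equalities pass to the limit and give $\pi(\tilde{\mathcal E}^i)=b_i(\mu)$. By Lemma 5.1(ii), $\pi$ and $s(\mu)$ define an equilibrium. The price ratios converge because $\pi(1)>0$. ∎
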